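# The Price of Unknown Dynamics in Online Learning of Quantum States

Claude

*Autonomous unpublished manuscript*

## Abstract

A miscalibrated quantum device applies a slightly different channel in every round. We study online learning of a state that is driven by known controls and by a hidden channel, which an adversary selects anew in each round from a known family. For every family, we determine the minimax regret per round exactly, in the worst case over controls and system size. It is an explicit function of the family's adaptive quantum reading capacity.

We evaluate this quantity in two settings. For Hamiltonian errors of operator norm $\delta$ in an $m$-dimensional space, an explicit algorithm has regret $O(\sqrt{T(n+\delta T\log m)})$ on $n$ qubits, with an asymptotically optimal leading constant. For a smooth channel whose parameter fluctuates by $\delta$, the regret per round has order $\sqrt\delta$, $\delta\sqrt{\log(1/\delta)}$ or $\delta$, and we give an algebraic test for each case.

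## 1 Introduction

In online learning of quantum states, a learner proposes an $n$-qubit state, is shown a two-outcome measurement, and pays a loss that depends on the predicted acceptance probability. Although the state has exponentially many parameters, the regret against the best fixed state is only $O(\sqrt{Tn})$ after $T$ rounds [2]. Later work refines this bound under structural assumptions [3, 4] and extends the model to a fixed unknown process [5, 6].

States in the laboratory change. Motivated by imperfect calibration, Chen, Hazan, Li, Lu, Wang and Yang [1] prove dynamic regret $O(\sqrt{T(n+\log T)\mathcal P})$ against comparators of trace-norm path length $\mathcal P$. They also let the comparator follow a channel from a known family, and charge only its deviations from that channel.

In their model, however, one channel must serve for the whole run. A calibration error of size $\delta$ that fluctuates in time is charged as path length $O(\delta T)$. This gives regret $O(\sqrt{\delta(n+\log T)})$ per round, whatever the nature of the error. Classical methods for switching between models [7, 8] pay for every switch, and give no useful bound when the model changes in each round. We therefore ask:

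*What is the optimal regret if the comparator may use a different member of the family in every round?*

**Quantum reading.** The answer comes from communication theory. In quantum reading [9], a message is stored as a sequence of channels from a family, and a reader probes these channels to recover it. Das and Wilde [10] defined the capacity for adaptive readers and computed it for symmetric families. Computable bounds appear in [11], and the Holevo information of weakly modulated states is studied in [12]. Competitive prediction has long been linked to classical coding theory [13], but we know of no earlier link between reading and regret. Noise also changes the limits of online control and signal tracking [14, 15]. Those works concern estimation from measurement outcomes, whereas our losses are adversarial and fully revealed.

**Contributions.** Let $r(\mathcal F)$ be the long-run minimax regret per round for a family $\mathcal F$, and let $\kappa(\mathcal F)$ be its reading capacity. Our results are listed in Table 1.

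- **An exact formula.** For every family, $r(\mathcal F)=\psi(\kappa(\mathcal F))$. The function $\psi$ is explicit and strictly increasing, and $\psi(c)\sim\sqrt{c/2}$ as $c\to0$. Thus regret and capacity determine each other.

- **Hamiltonian errors.** If the error lies in a known space of dimension $m$, the factor $n+\log T$ above can be replaced by $\log m$. Only the operator norm of the error matters. For $l$-local errors, with any number of terms, this factor is $O(l\log n)$. We also obtain a mistake bound.

- **Three regimes for weak fluctuations.** For a smooth one-parameter family, the rate $\sqrt\delta$ is necessary exactly when the parameter can be estimated at the Heisenberg limit. Otherwise the rate is $\delta\sqrt{\log(1/\delta)}$ or $\delta$.

| Family | Reference | Regret per round $r(\mathcal F)$ |
|---|---|---|
| Arbitrary | Theorem 1 | $\psi(\kappa(\mathcal F))$ |
| Hamiltonian errors with $m$ parameters | Theorem 2 | $\le\sqrt{\delta\ln(7m)/2}$, asymptotically sharp |
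| One parameter, case (a) | Theorem 3 | $\Theta(\sqrt\delta)$ |
| One parameter, case (b) | Theorem 3 | $\Theta(\delta\sqrt{\ln(1/\delta)})$ |
| One parameter, case (c) | Theorem 3 | $\Theta(\delta)$ |

*Table 1. In each of the last four rows, the path-length bound of [1] is $O(\sqrt{\delta(n+\log T)})$.*

Our upper bounds hold for all known controls, including none. Our lower bounds use auxiliary qubits and a suitably chosen control channel, which is fixed in time and known to the learner.

## 2 Preliminaries

Let $C_n$ be the set of $n$-qubit states. Let $\mathcal F$ be a nonempty set of channels on a register $A$ of dimension $d$, consisting of some or all of the qubits. These channels act as the identity on the other qubits.

In round $t$ the learner outputs $x_t\in C_n$. The adversary then reveals an effect $0\preceq E_t\preceq I$, a convex $L$-Lipschitz loss $\ell_t$ on $[0,1]$, and a control channel $\Psi_t$ on all $n$ qubits. A comparator $\varphi_1,\dots,\varphi_T\in C_n$ is *admissible* if
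$$\varphi_{t+1}=\Psi_t(\Phi_t(\varphi_t))\qquad\text{for some }\Phi_1,\Phi_2,\ldots\in\mathcal F. \tag{1}$$
The channels $\Phi_t$ are never revealed. The dynamic regret is
$$\sum_{t=1}^T\ell_t(\operatorname{Tr}E_tx_t)-\inf_{\varphi\text{ admissible}}\sum_{t=1}^T\ell_t(\operatorname{Tr}E_t\varphi_t).$$
We write $\mathcal R_{n,T}$ for its minimax value, and set
$$r(\mathcal F)=\sup_n\ \limsup_{T\to\infty}\frac{\mathcal R_{n,T}}{LT}.$$
We say that the initial state is *known* if $\varphi_1$ is prescribed in advance.

Let $\ell_t'\in[-L,L]$ be a subderivative at $\operatorname{Tr}E_tx_t$. Put $G_t=-\ell_t'E_t/L$ if $\ell'_t\le0$, and $G_t=\ell_t'(I-E_t)/L$ otherwise. Then $0\preceq G_t\preceq I$, and convexity gives
$$\ell_t(\operatorname{Tr}E_tx_t)-\ell_t(\operatorname{Tr}E_t\varphi_t)\le L\operatorname{Tr}G_t(\varphi_t-x_t). \tag{2}$$
For upper bounds it therefore suffices to treat the *linear game*, in which the adversary reveals $(G_t,\Psi_t)$ and the learner gains $\operatorname{Tr}G_tx_t$.

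**Reading capacity.** A $k$-use reading protocol has a random message $M$ with finitely many values, which determines $k$ channels from $\mathcal F$. The reader prepares a state of $A$ and a finite-dimensional memory. The $k$ channels act on $A$ in order, interleaved with arbitrary channels of the reader. The initial state and the reader's channels do not depend on $M$. Let $\chi_k$ be the supremum of $I(M;Q)$ over such protocols, where $Q$ is the final system, and define
$$\kappa(\mathcal F)=\sup_k\chi_k/k.$$
Each use adds at most $2\ln d$ to the information, so $\kappa$ is finite.

Apply the Holevo–Schumacher–Westmoreland theorem [16] to repetitions of one protocol. It shows that for $0<R<\kappa$, $\epsilon>0$ and all large $k$, some $k$-use protocol has at least $e^{Rk}$ messages, each decoded with probability at least $1-\epsilon$. Fano's inequality excludes higher rates. Hence $\kappa$ is the adaptive reading capacity of [10], in nats.

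**Notations.** Logarithms are natural. We write $S$ for entropy, $D$ for relative entropy, and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. The derivative of the matrix logarithm at $\sigma\succ0$ is
$$\mathcal T_\sigma(X)=\int_0^\infty(\sigma+u)^{-1}X(\sigma+u)^{-1}\,du.$$
It is a positive map with $\mathcal T_\sigma(\sigma)=I$. In an eigenbasis of $\sigma$ it multiplies the $(i,j)$ entry by $(\ln\sigma_i-\ln\sigma_j)/(\sigma_i-\sigma_j)$.

With $\mathrm{kl}$ the binary relative entropy, define
$$\psi(c)=\sup\{q-p:\ 0\le p\le q\le1,\ \mathrm{kl}(q\|p)\le c\}.$$
Joint convexity of $\mathrm{kl}$ makes $\psi$ concave, and Pinsker's inequality gives $\psi(c)\le\sqrt{c/2}$. So $\psi$ is continuous. Taking $p=1/2$ shows that $\psi(c)\sim\sqrt{c/2}$ as $c\to0$. Since $1-e^{-c}\le\psi(c)<1$, concavity also makes $\psi$ strictly increasing.

## 3 Minimizing Dynamic Regret for an Arbitrary Family

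Our main theorem makes no assumption on $\mathcal F$.

**Theorem 1.** *Let $\kappa=\kappa(\mathcal F)$.*

1. *If the initial state is known, then for all $n$ and $T$ some learner has regret at most $LT\psi(\kappa)$. For an unknown initial state,*
$$\mathcal R_{n,T}\le LT\psi(\kappa)+L\sqrt{2^nT\ln(3T)}+L.$$
2. *For every $\epsilon>0$ there are $n$, a known initial state and a known channel $\Psi$ with the following property. With $\Psi_t=\Psi$ for all $t$, every learner has worst-case regret at least $LT(\psi(\kappa)-\epsilon)$ for all large $T$.*

*Consequently $r(\mathcal F)=\psi(\kappa(\mathcal F))$.*

The proof is in Appendix A. It has three ingredients.

- Minimax duality [17] replaces the adversary by a random process $Z_1,\dots,Z_T$. Let $Q_t$ be a system in the comparator's state $\varphi_t$. The comparator's advantage in round $t$ is limited by $I(Z_t;Q_t\mid Z_{<t})$, much as in the serial encoding argument of [2].

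- The main difficulty is to bound the sum of these informations. The comparator is chosen in hindsight, so it can store information about the distant future, and it is never disturbed by measurement. We show that a physical reader, running many copies, can collect the entire sum.

- For the lower bound, the control implements a reading code. The comparator uses each block of rounds to store the index of the best expert for the next block.

The learner in Theorem 1 is defined by backward induction and is not efficient. We next give an explicit algorithm for coherent errors.

## 4 Minimizing Dynamic Regret under Hamiltonian Errors

Let $\mathcal L$ be a known Lindbladian on $A$, possibly zero, describing the intended evolution. Let $V$ be a real vector space of Hermitian operators on $A$, of dimension $m\geq1$. The family $\mathcal F_{V,\delta}$ consists of the evolutions over unit time under
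$$\dot\rho=\mathcal L(\rho)-i[H(s),\rho],\qquad H(s)\in V,\quad\|H(s)\|\le\delta, \tag{3}$$
where $H(\cdot)$ is piecewise continuous.

Lemma 3 in Appendix B constructs a channel $\Lambda$ on $A$ such that
$$H\sigma H\preceq m\|H\|^2\Lambda(\sigma)\qquad\text{for all }H\in V\text{ and }\sigma\succeq0, \tag{4}$$
also in the presence of auxiliary systems. If $V$ is spanned by $m$ distinct Pauli strings, $\Lambda$ can simply apply one of them at random. Our algorithm adds this noise to its own hypothesis, in analogy with the fixed-share update [8]. Put
$$\mathcal N=\exp\big(\mathcal L+\delta(\Lambda-\mathrm{id})\big),\qquad\mathcal B=n\ln2+\delta T\ln(7m).$$

> **Algorithm 1: Multiplicative weights with added noise**
>
> **Input:** step size $\eta$. Set $x_1=2^{-n}I$. For $t=1,\dots,T$:
> 1. Predict $x_t$, observe $E_t,\ell_t,\Psi_t$, and form $G_t$.
> 2. Let $y_t$ be the state proportional to $\exp(\ln x_t+\eta G_t)$. If $x_t$ is singular, work on its support and compress $G_t$ to that support.
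> 3. Set $x_{t+1}=\Psi_t(\mathcal N(y_t))$.

**Theorem 2.** *For the family $\mathcal F_{V,\delta}$ and an unknown initial state, Algorithm 1 with $\eta=\sqrt{8\mathcal B/T}$ has regret at most $L\sqrt{T\mathcal B/2}$. Moreover,*
$$\kappa(\mathcal F_{V,\delta})\le\delta\ln(7m).$$
*Conversely, for every large $m$ there are a register $A$ and a space $V$ of dimension at most $m$ such that, for $\mathcal L=0$ and all $0<\delta\le1$,*
$$\kappa(\mathcal F_{V,\delta})\ge\delta\,(\ln m-2\ln\ln m-O(1)).$$

By Theorem 1, the algorithm's long-run rate $\sqrt{\delta\ln(7m)/2}$ is therefore optimal in the worst case over $V$, up to a factor $1+o(1)$, when $m\to\infty$ and $\delta\ln m\to0$.

For sums of terms on at most $l$ qubits, we have $m\le(3n+1)^l$. The regret is then $O(L\sqrt{T(n+\delta Tl\log n)})$. We need no geometry and no bound on the sum of the norms of the terms.

The key step shows that the single channel $\mathcal N$ keeps up with every member of the family.

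**Lemma 1.** *For all $\Phi\in\mathcal F_{V,\delta}$ and all states $\rho,\sigma$ of $A$ and an auxiliary system,*
$$D(\Phi(\rho)\|\mathcal N(\sigma))\le D(\rho\|\sigma)+\delta\ln(7m).$$

Salzmann, Lami, Plenio and Huelga [18] characterize when such a growth rate is finite for two Lindbladians. Lemma 1 gives an explicit bound that is uniform over $V$. Its proof rests on a Bernstein-type inequality for $[H,\ln\sigma]$ (Lemma 4). Related commutator bounds underlie the small incremental mixing and entangling theorems [19, 20]. The entangling bound involves the logarithm of a Hilbert space dimension, whose role is taken here by $\dim V$.

**Mistake bound under Hamiltonian errors.** The same potential controls the number of inaccurate predictions.

**Corollary 1.** *Suppose the true states $\rho_t$ are admissible for $\mathcal F_{V,\delta}$, and each $E_t$ is followed by a value $b_t$ with $|b_t-\operatorname{Tr}E_t\rho_t|\le\epsilon/3$. Then an explicit learner has $|\operatorname{Tr}E_t(x_t-\rho_t)|>\epsilon$ in at most $9\mathcal B/(2\epsilon^2)$ of the first $T$ rounds.*

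Appendix B contains the proofs for this section.

## 5 Dynamic Regret under Weak Fluctuations

Let $\Phi_\theta$ be a channel on $A$ with finitely many Kraus operators $K_j(\theta)$, twice continuously differentiable near $\theta=0$. Put $\mathcal F_\delta=\{\Phi_\theta:|\theta|\le\delta\}$. A dot denotes the derivative at $0$, and $K_j=K_j(0)$. Let $J_\theta$ be the unnormalized Choi matrix of $\Phi_\theta$, and let $\Pi$ project onto the support of $J_0$. Define
$$H=i\sum_jK_j^\dagger\dot K_j,\qquad\mathcal S=\operatorname{span}\{K_i^\dagger K_j\}.$$
The operator $H$ is Hermitian. The condition $H\notin\mathcal S$ is the criterion for Heisenberg-limited estimation of $\theta$ [21, 22].

**Theorem 3.** *Assume $\dot J\ne0$. As $\delta\to0$, the following hold, with constants depending only on the family $\Phi_\theta$.*

- **(a)** *If $H\notin\mathcal S$, then $\kappa(\mathcal F_\delta)=\Theta(\delta)$ and $r(\mathcal F_\delta)=\Theta(\sqrt\delta)$.*
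- **(b)** *If $H\in\mathcal S$ and $\dot J\ne\Pi\dot J\Pi$, then $\kappa(\mathcal F_\delta)=\Theta(\delta^2\ln(1/\delta))$ and $r(\mathcal F_\delta)=\Theta(\delta\sqrt{\ln(1/\delta)})$.*
- **(c)** *If $H\in\mathcal S$ and $\dot J=\Pi\dot J\Pi$, then $\kappa(\mathcal F_\delta)=\Theta(\delta^2)$ and $r(\mathcal F_\delta)=\Theta(\delta)$.*

The proof is in Appendix C. If the $K_j$ are linearly independent, the condition $\dot J=\Pi\dot J\Pi$ says that every $\dot K_j$ lies in their span.

**One error under three noise models.** Let a qubit undergo the over-rotation $e^{-i\theta Z}$, followed by known noise of fixed strength $0<\gamma<1/2$. Then $\dot K_j=-iK_jZ$ and $H=Z$.

- For bit-flip noise, $\mathcal S=\operatorname{span}\{I,X\}$. The rate is $\Theta(\sqrt\delta)$.
- For amplitude damping, $K_0=\operatorname{diag}(1,\sqrt{1-\gamma})$ and $K_1=\sqrt\gamma\,|0\rangle\langle1|$. Here $\mathcal S$ contains all $2\times2$ matrices, but $K_0Z\notin\operatorname{span}\{K_0,K_1\}$. The rate is $\Theta(\delta\sqrt{\ln(1/\delta)})$.
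- For dephasing, both $\mathcal S$ and the span of the Kraus operators equal $\operatorname{span}\{I,Z\}$. The rate is $\Theta(\delta)$.

All three families have diameter $\Theta(\delta)$ in the diamond norm, so a path-length bound cannot tell them apart.

## 6 Conclusions

The cost of tracking a state under hidden, changing dynamics is determined by the rate at which those dynamics can store readable information. This gives sharp regret bounds for coherent errors and a classification of weak fluctuations. Two questions remain open.

- Can an efficient learner attain the rate in Theorem 1 for broad classes of families beyond Hamiltonian errors?
- What is the optimal lower-order term for an unknown initial state? It is $O(\sqrt{nT})$ in Theorem 2, while our general bound is exponential in $n$.

## A Proof of the Regret Formula

### A.1 An information inequality

We use the following theorem of Devetak and Winter [23]. Let $Y$ be a finite classical variable, $B$ a finite-dimensional quantum system correlated with it, and $\gamma>0$. For all large $N$, the following holds for $N$ independent copies. There is a function $f$ with at most $e^{N(S(Y|B)+\gamma)}$ values such that a measurement on $B^N$, selected by $f(Y^N)$, returns $Y^N$ with probability at least $1-\gamma$.

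**Lemma 2.** *Let $Z=(Z_1,\dots,Z_T)$ take values in a finite set $\mathcal Z$. Let $\varphi_1$ be fixed and let (1) hold, where $\Psi_t$ is a function of $Z_{\le t}$ and $\Phi_t\in\mathcal F$ is a function of all of $Z$. Let $Q_t$ be a system in the state $\varphi_t$. Then*
$$\sum_{t=1}^TI(Z_t;Q_t\mid Z_{<t})\le T\kappa(\mathcal F).$$

*Proof.* Fix $\gamma\in(0,1)$. Let the message $M=Z^N$ consist of $N$ independent copies of $Z$. For each $t$, apply the theorem with $Y=Z_t$ and $B=(Z_{<t},Q_t)$, and call the resulting hash $F_t=f_t(Z_t^N)$. Since $Z_{<t}$ is classical, the decoder can be taken to be a measurement on $Q_t^N$ selected by $(F_t,Z^N_{<t})$.

Consider a reader who is given $F=(F_1,\dots,F_T)$ and prepares $\varphi_1^{\otimes N}$. Stage $t$ has three steps.

1. The reader applies the decoder selected by $F_t$ and its earlier estimates $\hat Z^N_{<t}$. It uses the square roots of the effects as Kraus operators and records the outcome $\hat Z_t^N$.
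2. Each of the $N$ systems passes through the channel $\Phi_t$ determined by its copy of $Z$.
3. The reader applies to each system the control $\Psi_t$ computed from its estimates, or the identity if the estimated history is impossible.

Compare this with an ideal run, in which step 1 writes the correct value and leaves the quantum systems untouched. All steps of both runs are channels on the joint system of $M$, the records and the quantum systems.

In the ideal run, $(Z^N_{\le t},Q^N_t)$ is in the product state for which the decoder was designed. On that state the decoder errs with probability at most $\gamma$. The gentle measurement lemma [16] states that $\|\sqrt E\rho\sqrt E-\rho\|_1\le2\sqrt{1-\operatorname{Tr}E\rho}$ for every effect $E$. Apply it for each value of $M$ and average. On the ideal input, the two versions of step 1 then differ by at most $2\sqrt\gamma+\gamma$ in trace norm.

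Channels contract the trace norm, so these errors add. The final record $\hat M$ therefore differs from $M$ with probability at most $3T\sqrt\gamma$. By Fano's inequality and the chain rule,
$$\begin{aligned}I(M;\hat M\mid F)&\ge S(M)-S(F)-S(M\mid\hat M)\\&\ge N\sum_t\big[S(Z_t\mid Z_{<t})-S(Z_t\mid Z_{<t}Q_t)-\gamma\big]-\ln2-3T\sqrt\gamma\,N\ln|\mathcal Z|.\end{aligned}$$

Conditioned on any value of $F$, the procedure is a reading protocol with $NT$ uses. The left side is thus at most $NT\kappa$. Divide by $N$, let $N\to\infty$, and then let $\gamma\to0$. ∎

### A.2 The upper bound in Theorem 1

Consider the linear game with a known initial state and moves $z_t=(G_t,\Psi_t)$. Define bounded functions by
$$\mathcal V_T(z_{\le T})=\sup_{\varphi\text{ admissible}}\sum_t\operatorname{Tr}G_t\varphi_t,\qquad\mathcal V_{t-1}(z_{<t})=\min_{x\in C_n}\sup_{z_t}\big[\mathcal V_t(z_{\le t})-\operatorname{Tr}G_tx\big].$$
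A learner who plays the minimizers has regret at most $\mathcal V_0$.

The set $C_n$ is compact and convex, and the bracket is continuous and affine in $x$. The minimax theorem therefore gives
$$\mathcal V_{t-1}(z_{<t})=\sup\big[\mathbb E\,\mathcal V_t(z_{<t},Z_t)-\lambda_{\max}(\mathbb E\,G_t)\big],$$
where the supremum is over finitely supported laws of $Z_t$.

Fix $\epsilon>0$. Choose a nearly optimal law after each history, and a nearly optimal comparator for each complete history. This gives a process as in Lemma 2 with
$$\mathcal V_0\le\epsilon+\sum_t\Big(\mathbb E\operatorname{Tr}G_t\varphi_t-\mathbb E\,\lambda_{\max}(\mathbb E[G_t\mid Z_{<t}])\Big)\le\epsilon+\sum_t(q_t-p_t),$$
where
$$q_t=\mathbb E\operatorname{Tr}G_t\varphi_t,\qquad p_t=\mathbb E\operatorname{Tr}\big(G_t\,\mathbb E[\varphi_t\mid Z_{<t}]\big).$$

Consider two classical-quantum states with classical part $Z_{\le t}$. The quantum part is $\mathbb E[\varphi_t\mid Z_{\le t}]$ in the first and $\mathbb E[\varphi_t\mid Z_{<t}]$ in the second. Their relative entropy is $I(Z_t;Q_t\mid Z_{<t})$. The test that reads $Z_t$ and measures $G_t$ accepts them with probabilities $q_t$ and $p_t$. By data processing,
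$$\mathrm{kl}(q_t\|p_t)\le I(Z_t;Q_t\mid Z_{<t}).$$
By joint convexity and Lemma 2, the time averages satisfy $\mathrm{kl}(\bar q\|\bar p)\le\kappa$. Hence $\bar q-\bar p\le\psi(\kappa)$. Letting $\epsilon\to0$ gives $\mathcal V_0\le T\psi(\kappa)$.

Now suppose the initial state is unknown. The comparator's gain is linear in $\varphi_1$, so we may assume that $\varphi_1$ is pure. The unit sphere of $\mathbb C^{2^n}$ has a $(1/T)$-net of size $N\le(3T)^{2^{n+1}}$. Replacing $\varphi_1$ by a nearest net point changes the total gain by at most $1$. Run the above learner for every net point, on the same moves $z_t$, and combine the predictions by exponential weights. This adds regret at most $\sqrt{(T/2)\ln N}$. Inequality (2) completes the proof of part 1. ∎

### A.3 The lower bound in Theorem 1

The case $\kappa=0$ is trivial. Otherwise, fix $\epsilon\in(0,1)$. By continuity of $\psi$, choose $0<p<q<1$ and $R$ with
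$$q-p\ge\psi(\kappa)-\epsilon,\qquad\mathrm{kl}(q\|p)<R<\kappa.$$
For large $k$, take a $k$-use reading code with at least $e^{Rk}$ messages, each decoded with probability at least $1-\epsilon$.

The system consists of $A$, the reader's memory, a clock modulo $k$, and a display register that holds one message. We pad all registers to whole qubits. The channel $\Psi$ reads the clock, performs the reader's next operation, and advances the clock. At the end of each block of $k$ rounds, it decodes, overwrites the display with the result, and resets $A$ and the memory. The initial state is that of the code, with the clock at zero and a fixed display.

Draw independent Bernoulli$(p)$ variables $\xi_{t,a}$ for all rounds $t$ and messages $a$. Let $E_t=\sum_a\xi_{t,a}|a\rangle\langle a|$ act on the display, and let $\ell_t(y)=L(1-y)$. Every learner has $\mathbb E\operatorname{Tr}E_tx_t=p$.

In a given block, a fixed message $a$ satisfies $\sum_t\xi_{t,a}\ge qk$ with probability $e^{-k\,\mathrm{kl}(q\|p)-o(k)}$. Since $R>\mathrm{kl}(q\|p)$, for large $k$ some message satisfies it with probability at least $1-\epsilon$.

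In each block, let the comparator use the codeword of the message with the highest score in the next block. Throughout that next block, the display shows this message with probability at least $1-\epsilon$. The expected regret is therefore at least
$$L\big[(\lfloor T/k\rfloor-1)(1-\epsilon)^2qk-pT\big].$$
For large $T$ this is at least $LT(\psi(\kappa)-4\epsilon)$. Rescaling $\epsilon$ proves part 2. ∎

## B Proof of the Bounds for Hamiltonian Errors

### B.1 Two matrix inequalities

**Lemma 3.** *There is a channel $\Lambda$ satisfying (4).*

*Proof.* We adapt the optimal design argument of Kiefer and Wolfowitz [24]. Fix a basis $O_1,\dots,O_m$ of $V$. Choose a state $\omega$ that maximizes the determinant of the matrix $[\operatorname{Re}\operatorname{Tr}\omega O_iO_j]_{ij}$. The maximum is positive, as the maximally mixed state shows. A change of basis multiplies the determinant by a positive constant, so we may assume that the maximizing matrix is the identity.

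For any state $\tau$, differentiating the log-determinant along $(1-s)\omega+s\tau$ at $s=0$ gives $\sum_i\operatorname{Tr}\tau O_i^2-m\le0$. Thus $\sum_iO_i^2\preceq mI$. With $O_0=(I-\frac1m\sum_iO_i^2)^{1/2}$, define the channel
$$\Lambda(\sigma)=O_0\sigma O_0+\frac1m\sum_{i=1}^mO_i\sigma O_i.$$
If $H=\sum_ic_iO_i$, then $\sum_ic_i^2=\operatorname{Tr}\omega H^2\le\|H\|^2$. For every vector $v$, including on a larger system, Cauchy–Schwarz gives
$$\|\sigma^{1/2}Hv\|^2\le\|H\|^2\sum_{i=1}^m\|\sigma^{1/2}O_iv\|^2.$$
This implies (4). For distinct Pauli strings $O_i$, the last two steps apply directly with $\omega=I/d$ and $O_0=0$. ∎

**Lemma 4.** *Let $\rho$ be a state, $\sigma\succ0$, and $H$ Hermitian with $\|H\|\le1$. Then*
$$\big|\operatorname{Tr}\rho\,[\ln\sigma,H]\big|\le2\operatorname{arcsinh}\sqrt{\operatorname{Tr}\rho\,\mathcal T_\sigma(H\sigma H)}.$$

*Proof.* We follow the potential-theoretic proof of Bernstein's inequality. The function $g(z)=\operatorname{Tr}(\rho\,\sigma^zH\sigma^{-z})$ is entire and is bounded on the strip $0\le\operatorname{Re}z\le1/2$. It maps the imaginary axis into $[-1,1]$. Its derivative $g'(0)=\operatorname{Tr}\rho[\ln\sigma,H]$ is purely imaginary.

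Let $\Gamma$ be the Green function of the complement of $[-1,1]$, so that $\Gamma(\cosh(a+ib))=a$ for $a\ge0$. It is continuous and subharmonic on $\mathbb C$, and it vanishes on $[-1,1]$. From $\cosh(a+ib)=\cosh a\cos b+i\sinh a\sin b$ we get
$$|\operatorname{Im}\zeta|\le\sinh\Gamma(\zeta)\le|\zeta|. \tag{5}$$

The function $\Gamma\circ g$ is bounded, continuous and subharmonic on the strip, and it vanishes on the left edge. It is therefore at most its Poisson integral. For $0<x<1/2$,
$$\Gamma(g(x))\le\int_{\mathbb R}\frac{\sin2\pi x}{\cosh2\pi t+\cos2\pi x}\,\Gamma\big(g(\tfrac12+it)\big)\,dt.$$
Apply (5) on both sides, divide by $x$, and let $x\downarrow0$. With the probability density $\beta(t)=\pi/(2\cosh^2\pi t)$, dominated convergence gives
$$|g'(0)|\le2\int\beta(t)\operatorname{arcsinh}|g(\tfrac12+it)|\,dt\le2\operatorname{arcsinh}\sqrt{\int\beta(t)\,|g(\tfrac12+it)|^2\,dt}.$$
The last step uses the concavity of $u\mapsto\operatorname{arcsinh}\sqrt u$.

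The inequality $|\operatorname{Tr}\rho Y|^2\le\operatorname{Tr}\rho Y^\dagger Y$ gives
$$|g(\tfrac12+it)|^2\le\operatorname{Tr}\big(\rho\,\sigma^{-1/2+it}H\sigma H\sigma^{-1/2-it}\big).$$
It remains to use the identity $\mathcal T_\sigma(X)=\int\beta(t)\,\sigma^{-1/2+it}X\sigma^{-1/2-it}\,dt$ from [25]. It can be checked in an eigenbasis of $\sigma$, using $\int\beta(t)e^{ist}dt=(s/2)/\sinh(s/2)$. ∎

### B.2 Proof of Lemma 1

First let $\rho,\sigma\succ0$. Evolve $\rho$ by (3), and evolve $\sigma$ with the generator $\mathcal L+\delta(\Lambda-\mathrm{id})$. Both states remain positive definite. At a given time, put
$$u=\delta^{-2}\operatorname{Tr}\rho\,\mathcal T_\sigma(H\sigma H),\qquad y=2\operatorname{arcsinh}\sqrt u.$$
The derivative
$$\frac{d}{ds}D(\rho\|\sigma)=\operatorname{Tr}\dot\rho(\ln\rho-\ln\sigma)-\operatorname{Tr}\rho\,\mathcal T_\sigma(\dot\sigma)$$
is linear in $(\dot\rho,\dot\sigma)$, so it splits into three parts.

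- The common generator $\mathcal L$ contributes at most $0$, by data processing.
- The Hamiltonian contributes $i\operatorname{Tr}\rho[\ln\sigma,H]$. This is at most $\delta y$, by Lemma 4 applied to $H/\delta$.
- The added noise contributes $\delta-\delta\operatorname{Tr}\rho\,\mathcal T_\sigma(\Lambda(\sigma))$. This is at most $\delta(1-u/m)$, by (4).

We have $u=\sinh^2(y/2)\ge(e^y-2)/4$. Maximizing over $y$ gives
$$\frac{d}{ds}D(\rho\|\sigma)\le\delta\Big(y+1-\frac{e^y}{4m}+\frac1{2m}\Big)\le\delta\Big(\ln(4m)+\frac1{2m}\Big)\le\delta\ln(7m).$$
Integrating over unit time proves the claim.

For general $\rho,\sigma$, mix both with the maximally mixed state, with the same weight. By joint convexity this does not increase their relative entropy. Let the weight tend to zero and use lower semicontinuity of $D$. ∎

### B.3 The upper bounds in Theorem 2 and Corollary 1

Suppose $D(\varphi_t\|x_t)<\infty$, and work on the support of $x_t$. The Golden–Thompson inequality and Hoeffding's lemma give
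$$\ln\operatorname{Tr}e^{\ln x_t+\eta G_t}\le\ln\operatorname{Tr}(x_te^{\eta G_t})\le\eta\operatorname{Tr}G_tx_t+\eta^2/8.$$
Combining this with Lemma 1 and data processing under $\Psi_t$, we obtain
$$D(\varphi_{t+1}\|x_{t+1})\le D(\varphi_t\|x_t)-\eta\operatorname{Tr}G_t(\varphi_t-x_t)+\frac{\eta^2}8+\delta\ln(7m). \tag{6}$$
Since $D(\varphi_1\|x_1)\le n\ln2$, all these divergences are finite. Summing (6) and using (2) bounds the regret by $L(\mathcal B/\eta+\eta T/8)=L\sqrt{T\mathcal B/2}$.

For the capacity, let $\rho_M$ be the final states of a $k$-use protocol. Let $\sigma$ be its final state when every use is replaced by $\mathcal N$. Lemma 1 and data processing give
$$I(M;Q)\le\mathbb E\,D(\rho_M\|\sigma)\le k\delta\ln(7m).$$

For Corollary 1, take $\eta=4\epsilon/3$. If $|\operatorname{Tr}E_tx_t-b_t|\le2\epsilon/3$, set $y_t=x_t$. Otherwise update with $G_t=E_t$ when $b_t>\operatorname{Tr}E_tx_t$, and with $G_t=I-E_t$ when $b_t<\operatorname{Tr}E_tx_t$. Step 3 is performed in every round.

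Every mistake triggers an update, and every update has $\operatorname{Tr}G_t(\rho_t-x_t)>\epsilon/3$. With $\varphi_t=\rho_t$, the two middle terms of (6) then sum to at most $-2\epsilon^2/9$. In the other rounds these terms are absent. So there are at most $9\mathcal B/(2\epsilon^2)$ updates. ∎

### B.4 The lower bound in Theorem 2

We send a wave packet along a path at almost unit speed, and let it write one symbol on each edge. Put
$$w=\lceil\ln m\rceil,\qquad N=w^2,\qquad\nu=\lfloor(m-1)/N\rfloor.$$
The register $A$ holds a position $j\in\{-w,\dots,N+w\}$ and $N$ cells with $\nu$ levels each. We embed it in qubits and extend all Hamiltonians by zero.

For a message $a\in\mathbb Z_\nu^N$, let $U_j$ add $a_j$ to cell $j$ if $1\le j\le N$, and let $U_j=I$ otherwise. Define
$$\Sigma_a=\sum_{j=-w+1}^{N+w}|j\rangle\langle j-1|\otimes U_j,\qquad H_a=\frac i2(\Sigma_a-\Sigma_a^\dagger).$$
Then $\|H_a\|\le1$. All the $H_a$ lie in a space $V$ spanned by $N\nu+1\le m$ Hermitian operators: one for each pair $(j,a_j)$, and one for all remaining edges together.

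The vectors $e_j=|j\rangle\otimes U_j\cdots U_{-w+1}|0\rangle$ are orthonormal and satisfy $\Sigma_ae_{j-1}=e_j$. For $j\le0$ they do not depend on $a$. For $j\ge N$ their cells contain $a$.

Fix a smooth nonzero function $f$ with compact support in $(-1,0)$. For $0\le s\le N+w$, let
$$v_s=c\sum_jf\Big(\frac{j-s}w\Big)e_j,$$
where $c=\Theta(w^{-1/2})$ normalizes $v_0$. The vector $v_0$ does not depend on $a$, and $v_{N+w}$ is supported on $j>N$. The $j$-th coordinate of $-iH_av_s$ is
$$\frac c2\Big[f\Big(\frac{j-1-s}w\Big)-f\Big(\frac{j+1-s}w\Big)\Big]=-\frac cwf'\Big(\frac{j-s}w\Big)+O(cw^{-3}).$$
The main term is the $j$-th coordinate of $\partial_sv_s$, and only $O(w)$ coordinates are nonzero. Hence $\|\partial_sv_s+iH_av_s\|=O(w^{-3})$. Duhamel's formula gives
$$\|e^{-i(N+w)H_a}v_0-v_{N+w}\|=O(1/w).$$
Measuring the cells therefore returns $a$ with probability $1-O(w^{-2})$.

This evolution takes $k=\lceil(N+w)/\delta\rceil\le(N+w+1)/\delta$ uses of $\mathcal F_{V,\delta}$. For a uniform message, Fano's inequality yields
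$$\kappa\ge\delta\,\frac{(1-O(w^{-2}))N\ln\nu-\ln2}{N+w+1}=\delta\,(\ln m-2\ln\ln m-O(1)).$$
This completes the proof of Theorem 2. ∎

## C Proof of the Bounds for Weak Fluctuations

By Theorem 1, it suffices to prove the claims of Theorem 3 about $\kappa$. Let $W_\theta=\sum_jK_j(\theta)\otimes|j\rangle$ be the Stinespring isometry from $A$ to $AA'$. It satisfies $W_0^\dagger\dot W=-iH$. All estimates below are uniform over $|\theta|\le\delta$ and over the reader's memory $B$.

### C.1 Upper bounds

**Case (a).** The map $X\mapsto e^{-iX}W_0$, from Hermitian operators on $AA'$ to the manifold of isometries, has surjective derivative at $X=0$. It thus has a smooth local right inverse. So $W_\theta=e^{-iX_\theta}W_0$ with $\|X_\theta\|=O(\delta)$.

A reader can apply $W_0$ and discard $A'$ on its own. Every protocol for $\mathcal F_\delta$ is therefore a protocol for Hamiltonian errors of norm $O(\delta)$ on the fixed register $AA'$. Theorem 2 gives $\kappa=O(\delta)$.

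**Case (b).** Since $H\in\mathcal S$, we can write $H=W_0^\dagger(I\otimes h)W_0$ with $h$ Hermitian. As in [21], replace $W_\theta$ by $(I\otimes e^{i\theta h})W_\theta$. This leaves $\Phi_\theta$ unchanged and gives $W_0^\dagger\dot W=0$. With $P=W_0W_0^\dagger$, we then have
$$PW_\theta=W_0+O(\delta^2),\qquad(I-P)W_\theta=O(\delta).$$
Let $\mathcal D(X)=PXP+(I-P)X(I-P)$. For every state $\rho$ of $AB$, it follows that
$$\|\mathcal D(W_\theta\rho W_\theta^\dagger)-W_0\rho W_0^\dagger\|_1=O(\delta^2). \tag{7}$$

We bound the information added by one use, following the approach of [26]. Let $\rho_M$ be the states before the use, $\bar\rho$ their average, and $\omega=\mathbb E\,W_{\theta_M}\rho_MW_{\theta_M}^\dagger$. Keeping $A'$ can only increase the information, and isometries preserve each $S(\rho_M)$. The increase is therefore at most
$$S(\omega)-S(\bar\rho)\le S(\mathcal D(\omega))-S(W_0\bar\rho W_0^\dagger),$$
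because pinching does not decrease entropy.

The two states on the right have the same marginal on $B$, so this is a difference of conditional entropies $S(AA'|B)$. For states at trace distance at most $\epsilon\le1$, the Alicki–Fannes–Winter inequality [27] bounds such a difference by
$$2\epsilon\ln\dim(AA')+(1+\epsilon)\ln(1+\epsilon)-\epsilon\ln\epsilon.$$
By (7) we may take $\epsilon=O(\delta^2)$. The reader's own operations add no information, so $\kappa=O(\delta^2\ln(1/\delta))$.

**Case (c).** We use the divergence $\hat D(\rho\|\sigma)=\ln\operatorname{Tr}\rho^2\sigma^{-1}$, which dominates $D$ and satisfies data processing. Fang and Fawzi [28] prove the chain rule
$$\hat D(\Phi(\rho)\|\mathcal M(\sigma))\le\hat D(\rho\|\sigma)+\ln\big\|\operatorname{Tr}_{\rm out}(J_\Phi J_{\mathcal M}^{-1}J_\Phi)\big\|$$
for channels $\Phi,\mathcal M$ with unnormalized Choi matrices $J_\Phi$ and $J_{\mathcal M}\succ0$, also with a reference system.

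Let $\mathcal M$ have Choi matrix $J_*=(1-\delta^2)J_0+\delta^2I/d$, and put $\Delta=J_\theta-J_*$. Then
$$\Delta=\theta\,\Pi\dot J\Pi+O(\delta^2),\qquad\|J_*^{-1/2}\Pi\|=O(1),\qquad\|J_*^{-1/2}\|=O(1/\delta).$$
Hence $\|J_*^{-1/2}\Delta\|=O(\delta)$. Since $\operatorname{Tr}_{\rm out}\Delta=0$,
$$\operatorname{Tr}_{\rm out}(J_\theta J_*^{-1}J_\theta)=I+\operatorname{Tr}_{\rm out}(\Delta J_*^{-1}\Delta)=I+O(\delta^2).$$
As in Section B.3, compare any $k$-use protocol with the one in which every use is replaced by $\mathcal M$. The chain rule gives $\chi_k=O(k\delta^2)$.

### C.2 Lower bounds

**Case (a).** We use the error-correction construction from quantum metrology [22]. Let $H_\perp\neq0$ be the component of $H$ orthogonal to $\mathcal S$ in the Hilbert–Schmidt inner product. The space $\mathcal S$ contains $I$ and is closed under adjoints, so $H_\perp$ is traceless and Hermitian. Write $H_\perp=c(\rho_0-\rho_1)$ with states $\rho_0,\rho_1$ and $c>0$.

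Purify $\rho_0$ and $\rho_1$ using orthogonal subspaces of the memory. The two purifications span a code space, with projector $P$. For every operator $O$ on $A$, we have $POP=\operatorname{diag}(\operatorname{Tr}O\rho_0,\operatorname{Tr}O\rho_1)$ on this space. Thus $PHP$ has an eigenvalue gap $g=\|H_\perp\|_2^2/c>0$ there, and each $PK_i^\dagger K_jP$ is a multiple of $P$. After a constant unitary mixing of the Kraus operators, which preserves $H$, we may assume that $PK_i^\dagger K_jP=\lambda_i\delta_{ij}P$.

Take the recovery channel with Kraus operators $\lambda_i^{-1/2}PK_i^\dagger$ for $\lambda_i>0$. Complete it with Kraus operators that map into the code space and annihilate every $K_jP$. Expanding to first order, $\Phi_\theta$ followed by recovery acts on code states as
$$\rho\mapsto\rho-i\theta[PHP,\rho]+O(\theta^2).$$

Let $k=\lceil\pi/(g\delta)\rceil$. Encode one bit by using $\theta=0$ throughout, or $\theta=\pi/(gk)$ throughout. Start from the equal superposition of the two code vectors. After $k$ uses, the two outputs are within $O(k\delta^2)=O(\delta)$ of orthogonal states. Hence $\chi_k\ge\ln2-o(1)$, and $\kappa=\Omega(\delta)$.

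**Cases (b) and (c).** One use suffices. Choose $\theta=\pm\delta$ uniformly and apply the channel to half of a maximally entangled state. The outputs are $\omega_\pm=J_{\pm\delta}/d=\bar\omega\pm\Delta$, where $\Delta=\delta\dot J/d+O(\delta^2)$. Put $F(s)=-S(\bar\omega+s\Delta)$. Then
$$\chi_1\ge\frac{F(1)+F(-1)}2-F(0)\ge\frac12\inf_{|s|<1}F''(s),$$
where
$$F''(s)=\int_0^\infty\operatorname{Tr}\Big[\big(\Delta(\bar\omega+s\Delta+u)^{-1}\big)^2\Big]\,du.$$
The quantity $\operatorname{Tr}(\Delta X\Delta Y)$ is increasing in each of $X,Y\succeq0$, and inversion reverses the operator order. So every $\tau\succ0$ with $\tau\succeq\omega_\pm$ satisfies
$$\chi_1\ge\tfrac12\operatorname{Tr}\Delta\,\mathcal T_\tau(\Delta). \tag{8}$$
Taking $\tau=I$ gives $\chi_1\ge\frac12\|\Delta\|_2^2=\Omega(\delta^2)$. This proves the lower bound in case (c).

For case (b), write $\Pi^\perp=I-\Pi$. Positivity of $J_\theta$ for both signs of $\theta$ forces $\Pi^\perp\dot J\Pi^\perp=0$. Hence $\Pi^\perp\dot J\Pi\ne0$ and $\Pi^\perp\omega_\pm\Pi^\perp=O(\delta^2)$. For a suitable constant $c>0$,
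$$\omega_\pm\preceq2\Pi\omega_\pm\Pi+2\Pi^\perp\omega_\pm\Pi^\perp\preceq2\Pi+c\delta^2\Pi^\perp.$$
Use the right side as $\tau$ in (8). Every block of $\Delta$ contributes a nonnegative amount, and the two off-diagonal blocks alone give
$$\chi_1\ge\|\Pi^\perp\Delta\Pi\|_2^2\;\frac{\ln\big(2/(c\delta^2)\big)}{2-c\delta^2}=\Omega\big(\delta^2\ln(1/\delta)\big).$$
This completes the proof of Theorem 3. ∎
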